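\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amssymb,mathtools,amsthm,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\md}{\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Sharp stability thresholds for the minimizer selected by a
forward-backward dynamical system with block structure}
\author{Claude}
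\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bo\c{t} and Kanzler introduced a continuous version of the PALM algorithm with two
rates of implicitness $\lambda,\mu\in[0,1]$. In this paper we ask whether, on a convex
problem with many solutions, the minimizer it selects depends stably on the starting
point and on these rates. Let $\gamma$ be the normalized inverse stepsize, and set
$\sigma=1-\frac{\lambda+\mu}{2}$ and $\gamma_*=\sigma+\frac{(\lambda-\mu)^2}{8}$.
For $\gamma>\gamma_*$ we prove Lipschitz dependence, provided that the objective is a
coercive Kurdyka-\L ojasiewicz function and the coupling has a locally Lipschitz
Hessian. For $\sigma<\gamma<\gamma_*$ the dependence is continuous, but it can fail
to be H\"older even for a quadratic coupling. For $\gamma\le\sigma$, on a class of
piecewise linear-quadratic problems, almost every convergent trajectory ends at a
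vertex of the solution set. The smoothness requirement is sharp too. If
$(\lambda,\mu)\ne(1,1)$ and the \L ojasiewicz exponent is $\theta>\frac12$, then,
however small the stepsize, a $\nu$-H\"older Hessian guarantees H\"older dependence
exactly when $\nu\ge 2-\frac1\theta$. Lipschitz dependence on the starting point is
also established for the PALM algorithm itself.
\end{abstract}

\noindent\textbf{AMS subject classification.} 34D20, 37N40, 90C25, 90C31

\section{Introduction}

Our object of study is the convex problem in two blocks of variables
\begin{equation}\label{p}
\min_{(x,y)\in\R^n\times\R^m}\Psi(x,y):=f(x)+g(y)+H(x,y),
\end{equation}
whose data satisfy the following hypotheses throughout the paper.

\begin{ass}\label{A1}\leavevmode
\begin{itemize}
\item $f:\R^n\to\R\cup\{+\infty\}$ and $g:\R^m\to\R\cup\{+\infty\}$ are proper, convex
and lower semicontinuous;
\item $H\in C^2(\R^n\times\R^m)$ is convex, with $\nabla^2_{xx}H\preceq L_xI$ and
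$\nabla^2_{yy}H\preceq L_yI$ for some $L_x,L_y>0$.
\end{itemize}
\end{ass}

For problems of this shape, not necessarily convex, Bo\c{t} and Kanzler \cite{bk}
proposed the dynamical system
\begin{equation}\label{dyn}
\begin{cases}
\dot x+x=\prox_{\frac{1}{\gamma L_x}f}
\Big(x-\frac{1}{\gamma L_x}\nabla_xH\big(x,\,y+(1-\mu)\dot y\big)\Big),\\[1ex]
\dot y+y=\prox_{\frac{1}{\gamma L_y}g}
\Big(y-\frac{1}{\gamma L_y}\nabla_yH\big(x+(1-\lambda)\dot x,\,y\big)\Big),\\[1ex]
(x(0),y(0))=z_0,
\end{cases}
\end{equation}
in which $\lambda,\mu\in[0,1]$ measure the implicitness. We have written the two
stepsizes in terms of the partial constants $L_x,L_y$ and a common factor $\gamma>0$.
An Euler step of length one turns \eqref{dyn} into the forward-backward algorithm if
$\lambda=\mu=1$, and into the PALM algorithm of Bolte, Sabach and Teboulle \cite{bst}
if $\lambda=0$ and $\mu=1$.

The analysis in \cite{bk} gives convergence of each bounded trajectory $z=(x,y)$ under
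a Kurdyka-\L ojasiewicz (KL) hypothesis and a restriction on the stepsizes. The
simulations reported there show two further phenomena. When the solution is not
unique, the limit moves with $\lambda$. For small $\lambda$ and long steps, the
computed trajectory travels back and forth between the end points of the solution set.
This leads us to the \emph{limit map}
\[
Z(z_0,\pi):=\lim_{t\to+\infty}z(t),\qquad \pi:=(\gamma,\lambda,\mu),
\]
and to the question: \emph{for which parameters does the selected minimizer depend
stably on the input?} The answer is governed by the two numbers
\[
\sigma:=1-\frac{\lambda+\mu}{2}\qquad\text{and}\qquad
\gamma_*:=\sigma+\frac{(\lambda-\mu)^2}{8},
\]
which equal $\frac12$ and $\frac58$ in the case that corresponds to PALM. In the first
two items below, $\Psi$ is a coercive KL function and $z_0$ ranges over a sublevel set.
\begin{enumerate}
\item If $\gamma>\sigma$ and $\gamma\ge\gamma_*$, and $\nabla^2H$ is locally
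Lipschitz, then $Z$ is locally Lipschitz in $(z_0,\pi)$ (Theorem \ref{main}).
\item If $\sigma<\gamma<\gamma_*$, then $Z$ is still well defined and continuous
(Theorem \ref{conv}), but it need not be H\"older continuous in $z_0$, even for a
quadratic $H$ (Theorem \ref{window}).
\item If $\sqrt{(1-\lambda)(1-\mu)}<\gamma\le\sigma$, then the system is still well
posed, but continuity is lost. For $H(x,y)=\frac12\|x-y\|^2$ and piecewise
linear-quadratic $f,g$, almost every trajectory that converges ends at a vertex of
the solution set (Theorem \ref{vertex}).
\end{enumerate}
Although \eqref{dyn} contains only first derivatives of $H$, the hypothesis on
$\nabla^2H$ in the first item cannot be weakened to H\"older continuity of any order
$\nu<1$ once $(\lambda,\mu)\neq(1,1)$. For a given \L ojasiewicz exponent $\theta$
the critical order is $\nu=2-\frac1\theta$ (Theorems \ref{main} and \ref{rough}).

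For $\lambda=\mu=1$ and $\gamma\ge1$ the question has a classical answer. The
forward-backward operator is nonexpansive \cite{bc}, and hence so are the associated
flow, studied in \cite{aa}, and its limit map. This property also underlies the
stability theory of gradient methods in \cite{hrs}. That such stability can fail on
convex problems was shown by Attia and Koren \cite{ak} for Nesterov's method. For
alternating schemes with a \emph{quadratic} coupling, convergence proofs based on a
modified norm were given by Attouch, Bolte, Redont and Soubeyran \cite{abrs} and by
Chen, Li, Liu and Ye \cite{clly}. These are the closest precedents of Section
\ref{sec4}, where the norm has to move along with the two trajectories being compared,
in the spirit of variable metric Fej\'er monotonicity \cite{cv}.

For general couplings, the KL technique of \cite{bst,bcs,bk} treats one trajectory at
a time. When made uniform it yields continuity of limit maps, as is well known for
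gradient flows \cite{kur}, but no Lipschitz estimate. Differentiability of limit maps
is known for smooth systems near a normally attracting manifold of fixed points
\cite{fal}. Our setting has neither smoothness of $f$ and $g$ nor a linear rate, and we
know of no earlier Lipschitz estimate in it, either for \eqref{dyn} with
$(\lambda,\mu)\ne(1,1)$ or for PALM.

The paper proceeds as follows. Section \ref{sec2} fixes the notation, and Section
\ref{sec3} provides existence and uniform convergence of the trajectories. In Section
\ref{sec4} we construct a Lyapunov functional for pairs of trajectories, deduce the
Lipschitz estimate, and carry it over to PALM. Section \ref{sec5} contains the two
counterexamples. Section \ref{sec6} treats the selection of vertices and returns to
the first experiment of \cite{bk}.

\section{Preliminaries}\label{sec2}

The change of variables $(x,y)\mapsto(\sqrt{L_x}\,x,\sqrt{L_y}\,y)$ preserves the form
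of \eqref{dyn}, so from now on $L_x=L_y=1$. We abbreviate
\[
\alpha:=1-\mu,\qquad\beta:=1-\lambda,\qquad\kappa:=\tfrac{\beta-\alpha}{2},
\qquad\text{so that}\qquad
\sigma=\tfrac{\alpha+\beta}{2},\qquad\gamma_*=\sigma+\tfrac{\kappa^2}{2}.
\]
We shall use three nested sets of parameters:
\[
\Pi:=\{\pi:\gamma>\sqrt{\alpha\beta}\},\qquad
\Pi_c:=\{\pi:\gamma>\sigma\},\qquad
\Pi_L:=\{\pi\in\Pi_c:\gamma\ge\gamma_*\}.
\]
The letters $c,C$ denote positive constants that may change from line to line.

Every Hessian of $H$ belongs to the compact convex set
\[
\mathcal Q:=\left\{Q=\begin{pmatrix}A&B\\B^T&D\end{pmatrix}\succeq0:\
A\preceq I,\ D\preceq I\right\}.
\]
For $Q\in\mathcal Q$ one has $\|B\|\le1$ and $Q\preceq2I$. We write
$\|w\|_Q^2:=\langle Qw,w\rangle$. With $F(x,y):=f(x)+g(y)$ and
\[
N_\pi(z,d):=\big(\nabla_xH(x,y+\alpha d_2),\ \nabla_yH(x+\beta d_1,y)\big),
\qquad d=(d_1,d_2),
\]
the differential equations in \eqref{dyn} are equivalent to
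\begin{equation}\label{inc}
\zeta:=-\gamma\dot z-N_\pi(z,\dot z)\in\pa F(z+\dot z).
\end{equation}
We denote the set of minimizers of $\Psi$ by $\Sol$ and the minimal value by $\Psi_*$.

\begin{Def}
A \emph{desingularizing function} is a continuous concave $\vp:[0,\eta)\to[0,+\infty)$
with $\vp(0)=0$ that is $C^1$ with $\vp'>0$ on $(0,\eta)$. The function $\Psi$ has the
\emph{KL property} at $\bar z\in\Sol$ if, for some such $\vp$,
\begin{equation}\label{kl}
\vp'(\Psi(z)-\Psi_*)\dist(0,\pa\Psi(z))\ge1
\end{equation}
for all $z$ near $\bar z$ with $0<\Psi(z)-\Psi_*<\eta$. If $\vp(s)=Cs^{1-\theta}$ is
admissible at every minimizer, we say that $\Psi$ has \emph{\L ojasiewicz exponent}
$\theta$.
\end{Def}

\begin{ass}\label{A2}
$\Psi$ is coercive and has the KL property at every minimizer.
\end{ass}

\begin{remark}\label{growth}
Convexity gives $\Psi(z)-\Psi_*\le\dist(0,\pa\Psi(z))\dist(z,\Sol)$. Hence the growth
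condition $\Psi-\Psi_*\ge c\dist(\cdot,\Sol)^{1/(1-\theta)}$ implies that $\Psi$ has
\L ojasiewicz exponent $\theta$.
\end{remark}

The following globalization is standard.

\begin{lemma}\label{global}
Under Assumption \ref{A2} there is a desingularizing function on $[0,+\infty)$ for
which \eqref{kl} holds at every $z\in\dom\Psi\setminus\Sol$. If $\Psi$ has
\L ojasiewicz exponent $\theta$, it can be taken equal to $Cs^{1-\theta}$ near $0$.
\end{lemma}

\begin{proof}
The set $\Sol$ is compact, and the sublevel sets shrink to it. The uniform KL property
\cite[Lemma 6]{bst}, or a finite covering of $\Sol$ in the case of an exponent,
therefore gives \eqref{kl} with a single $\vp$ on $\{0<\Psi-\Psi_*\le\eta_0\}$ for some
$\eta_0>0$. Let $z\in\dom\Psi$ satisfy $\Psi(z)-\Psi_*>\eta_0$, and let
$\bar z\in\Sol$. The point $\bar z+\frac{\eta_0}{\Psi(z)-\Psi_*}(z-\bar z)$ lies in the
bounded set $\{\Psi\le\Psi_*+\eta_0\}$. Hence
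$\dist(0,\pa\Psi(z))\ge(\Psi(z)-\Psi_*)/\|z-\bar z\|\ge c$. It remains to continue
$\vp$ along its tangent beyond $\eta_0$ and to multiply it by a constant.
\end{proof}

\section{Existence and uniform convergence of the trajectories}\label{sec3}

In \cite{bk} existence is proved for $\mu=1$. We need it for all $\pi\in\Pi$, together
with the dependence on the parameters.

\begin{lemma}\label{field}
For $\pi\in\Pi$, the inclusion \eqref{inc} is equivalent to an equation
$\dot z=\Gamma_\pi(z)$. For every compact $\mathcal P\subset\Pi$ there is a constant
$C$, depending only on $\mathcal P$, such that
\begin{equation}\label{lipfield}
\|\Gamma_\pi(z)-\Gamma_{\pi'}(z')\|\le
C\big(\|z-z'\|+\|\pi-\pi'\|\,\|\Gamma_{\pi'}(z')\|\big)
\end{equation}
for all $z,z'$ and all $\pi,\pi'\in\mathcal P$.
\end{lemma}

\begin{proof}
Fix $z$ and write $d=\dot z$. Proximal maps are nonexpansive and
$\|\nabla^2_{xy}H\|\le1$. So the first line of \eqref{dyn} expresses $d_1$ as an
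$\frac\alpha\gamma$-Lipschitz function of $d_2$, and the second expresses $d_2$ as a
$\frac\beta\gamma$-Lipschitz function of $d_1$. Since $\alpha\beta<\gamma^2$, the
contraction principle gives exactly one solution $d=\Gamma_\pi(z)$.

The vector $d'=\Gamma_{\pi'}(z')$ satisfies \eqref{inc} at $z'$ with the parameter
$\pi$, up to a residual $r$ with $\|r\|\le C\|\pi-\pi'\|\|d'\|$. Nonexpansiveness gives
\begin{align*}
\|d_1-d_1'\|&\le\tfrac\alpha\gamma\|d_2-d_2'\|+C(\|z-z'\|+\|r\|),\\
\|d_2-d_2'\|&\le\tfrac\beta\gamma\|d_1-d_1'\|+C(\|z-z'\|+\|r\|),
\end{align*}
and \eqref{lipfield} follows by substitution.
\end{proof}

Thus each $z_0$ generates a unique $C^1$ trajectory defined on $\R$, the maps
$z_0\mapsto z(t)$ are bi-Lipschitz, and
\begin{equation}\label{harnack}
\|\dot z(s)\|\le e^{C|s-t|}\|\dot z(t)\|\qquad\text{for all }s,t.
\end{equation}
The zeros of $\Gamma_\pi$ are the points of $\Sol$, so the limit of any convergent
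trajectory is a minimizer.

The next theorem is a version of the usual KL argument that is uniform in
$(z_0,\pi)$. For $\lambda=\mu=1$, the decrease of $\Psi$ along trajectories can be
found in \cite{gdb}.

\begin{theorem}\label{conv}
Let Assumption \ref{A2} hold, let $\mathcal L$ be a sublevel set of $\Psi$, and let
$\mathcal P\subset\Pi_c$ be compact. For $(z_0,\pi)\in\mathcal L\times\mathcal P$ the
following assertions hold:
\begin{enumerate}
\item $z(t)\in\mathcal L$ for $t\ge0$, the lengths $\int_0^\infty\|\dot z\|$ are
uniformly bounded, and $\int_t^\infty\|\dot z\|\to0$ uniformly as $t\to+\infty$. In
particular, $Z:\mathcal L\times\mathcal P\to\Sol$ is well defined and continuous.
\item If $\Psi$ has \L ojasiewicz exponent $\theta\in(\frac12,1)$, then, uniformly,
\begin{equation}\label{tail}
\int_t^\infty\|\dot z(s)\|\,\md s\le C(1+t)^{-a},\qquad
a:=\frac{1-\theta}{2\theta-1}.
\end{equation}
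\end{enumerate}
\end{theorem}

\begin{proof}
Put $p:=z+\dot z$. Both $p$ and $\zeta\in\pa F(p)$ are continuous, hence so is
$F\circ p$. Jensen's inequality, applied to
$z(t+h)=e^{-h}z(t)+\int_t^{t+h}e^{s-t-h}p(s)\,\md s$, shows that $F\circ z$ is finite
for $t\ge0$ and that $e^tF(z(t))-\int_0^te^sF(p(s))\,\md s$ is nonincreasing. With
\[
\E:=\Psi(z)-\Psi_*,\qquad \D:=F(z)-F(p)-\langle\nabla H(z),\dot z\rangle,
\]
an integration by parts then gives $\E(t_2)\le\E(t_1)-\int_{t_1}^{t_2}\D$ for
$0\le t_1\le t_2$. By \eqref{inc},
\begin{equation}\label{diss}
\D\ge\langle-\zeta-\nabla H(z),\dot z\rangle
\ge\gamma\|\dot z\|^2-(\alpha+\beta)\|\dot x\|\|\dot y\|
\ge(\gamma-\sigma)\|\dot z\|^2.
\end{equation}
Thus $\E$ is nonincreasing and $\dot\E\le-\D$ a.e. If $\E$ vanishes at some time, the
trajectory is stationary, so we assume $\E>0$.

Convexity of $H$ gives $\Psi(p)-\Psi_*\ge\E-\D$. Moreover,
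$\dist(0,\pa\Psi(p))\le\|\zeta+\nabla H(p)\|\le C\|\dot z\|$. By Lemma \ref{global},
at each time either $\D\ge\E/2$ or $1\le C\vp'(\E/2)\|\dot z\|$. In both cases the
concave function $\Phi(s):=\sqrt s+\vp(s/2)$ satisfies
\begin{equation}\label{klflow}
1\le C\,\Phi'(\E)\sqrt{\D}.
\end{equation}
Hence $\|\dot z\|\le C\sqrt\D\le C\Phi'(\E)\D\le-C\frac{\md}{\md t}\Phi(\E)$ a.e. Since
$\Phi\circ\E$ is nonincreasing, we obtain $\int_t^\infty\|\dot z\|\le C\Phi(\E(t))$.
Next, \eqref{klflow} gives $\E(0)\ge\int_0^t\D\ge ct\,\Phi'(\E(t))^{-2}$, so
$\E(t)\to0$ uniformly. The maps $(z_0,\pi)\mapsto z(t)$ are continuous by
\eqref{lipfield} and converge uniformly. This proves the first assertion.

In the second case, $\Phi'(s)\le Cs^{-\theta}$ on the range of $\E$. Then
\eqref{klflow} yields $\dot\E\le-c\,\E^{2\theta}$ a.e., hence
$\E(t)\le C(1+t)^{-1/(2\theta-1)}$, and \eqref{tail} follows.
\end{proof}

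\section{Stability analysis}\label{sec4}

\subsection{A preparatory result}

When $\lambda\ne\mu$, the matrix multiplying the velocity in the linearization of
\eqref{inc} is not symmetric, so it does not define a metric. The two-block structure
allows us to split its skew part into an exact derivative and a term controlled by $Q$.
Absorbing the latter costs $\kappa^2/2$, which is the gap between the two thresholds.
For $Q\in\mathcal Q$ we set
\[
G(Q):=(1+\sigma)Q+\diag(\gamma I-\beta A,\ \gamma I-\alpha D).
\]

\begin{lemma}\label{matrix}
Let $Q\in\mathcal Q$ and $\pi\in\Pi_L$.
\begin{enumerate}
\item $G(Q)\succeq\big(\gamma-\sigma-\frac{\kappa^2}{2(1+\sigma)}\big)I$, and this
constant is positive.
\item For all $w=(u,v)$ and $d=(d_1,d_2)$,
\[
\big\langle\gamma d+Qw+(\alpha Bd_2,\beta B^Td_1),\ w+d\big\rangle
\ge\langle G(Q)w,d\rangle+(\gamma-\gamma_*)\|d\|^2.
\]
\end{enumerate}
\end{lemma}

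\begin{proof}
Write $\hat w:=(u,-v)$ and $\hat d:=(d_1,-d_2)$. Since $\beta=\sigma+\kappa$,
$\alpha=\sigma-\kappa$ and
$\langle Au,u\rangle-\langle Dv,v\rangle=\langle Qw,\hat w\rangle$, we have
\[
\langle G(Q)w,w\rangle
\ge(\gamma-\sigma)\|w\|^2+(1+\sigma)\|w\|_Q^2-\kappa\langle Qw,\hat w\rangle
\ge(\gamma-\sigma)\|w\|^2-\frac{\kappa^2\|\hat w\|_Q^2}{4(1+\sigma)}.
\]
The lower bound follows from $Q\preceq2I$. The constant is positive for $\kappa=0$
because $\gamma>\sigma$. For $\kappa\ne0$ it is positive because then $\sigma>0$ and
$\gamma\ge\gamma_*$.

For the second assertion, substitute $Bv=(Qw)_1-Au$ and $B^Tu=(Qw)_2-Dv$. This gives
\[
\alpha\langle Bd_2,u\rangle+\beta\langle B^Td_1,v\rangle
=\sigma\langle Qw,d\rangle+\kappa\langle Qw,\hat d\rangle
-\beta\langle Au,d_1\rangle-\alpha\langle Dv,d_2\rangle.
\]
Therefore the left-hand side of the assertion equals
\[
\langle G(Q)w,d\rangle+\big\|w+\tfrac\kappa2\hat d\big\|_Q^2
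-\tfrac{\kappa^2}{4}\|\hat d\|_Q^2+\gamma\|d\|^2+2\sigma\langle d_1,Bd_2\rangle,
\]
and we conclude with $Q\preceq2I$ and $\|B\|\le1$.
\end{proof}

\subsection{A Lyapunov functional for pairs of trajectories}

We measure the distance between two trajectories in the norm given by $G(Q)$, where
$Q$ is an average of the Hessians between them. The resulting estimate uses neither
the KL property nor the dimension.

\begin{theorem}\label{pair}
Let $\mathcal P\subset\Pi_L$ be compact, and let $z,z'$ be trajectories with parameters
$\pi,\pi'\in\mathcal P$. Let $U\subset\R^n\times\R^m$ be a product of two convex sets
that contains $z$, $z+\dot z$, $z'$ and $z'+\dot z'$ for all $t\ge0$. Suppose that
$\nabla^2H$ is $\nu$-H\"older on $U$ with constant $M$, where $\nu\in(0,1]$. Put
$\ell:=\|\dot z\|+\|\dot z'\|$ and $J:=\int_0^\infty\|\dot z'\|$. Then, for $t\ge0$,
\begin{equation}\label{pairest}
\|z(t)-z'(t)\|\le C\big(\|z_0-z_0'\|+J\|\pi-\pi'\|\big)
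\exp\Big(CM\int_0^t\ell(s)^\nu\,\md s\Big),
\end{equation}
where $C$ depends only on $\mathcal P$ and the term containing $J$ is omitted if
$\pi=\pi'$. If $H$ is quadratic and $\pi=\pi'$, then
$\|z(t)-z'(t)\|_{G(\nabla^2H)}$ is nonincreasing.
\end{theorem}

\begin{proof}
Let $w=(u,v):=z-z'$. If $\pi=\pi'$ or $J=0$, set $\delta:=0$ and $j:=0$. Otherwise we
may assume $J<\infty$, and we set $\delta:=J\|\pi-\pi'\|$ and $j:=\|\dot z'\|/J$. In
every case $\|\pi-\pi'\|\|\dot z'\|=\delta j$ and $\int_0^\infty j\le1$. Moreover,
$j\le C$ by \eqref{harnack}. Hence \eqref{lipfield} gives
\begin{equation}\label{wdot}
\|\dot w\|\le C(\|w\|+\delta).
\end{equation}
Define the matrices
\[
Q_0(t):=\int_0^1\nabla^2H\big(z'(t)+rw(t)\big)\,\md r,\qquad
Q(t):=\int_t^{t+1}Q_0(s)\,\md s,
\]
which belong to $\mathcal Q$. By \eqref{harnack}, each trajectory moves by at most
$C\ell(t)$ during $[t,t+1]$. Thus $Q$, which is of class $C^1$, satisfies
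\begin{equation}\label{Qvar}
\|Q(t)-Q_0(t)\|+\|\dot Q(t)\|\le CM\ell(t)^\nu.
\end{equation}

The first component of $N_\pi(z,\dot z)-N_\pi(z',\dot z')$ is the first component of
$Q_1(u,v+\alpha\dot v)$, where $Q_1$ is the mean of $\nabla^2H$ over the segment from
$z'+(0,\alpha\dot y')$ to $z+(0,\alpha\dot y)$. This segment lies in $U$, and
$\|Q_1-Q_0\|\le M\ell^\nu$. The second component is treated in the same way. Let
$\zeta,\zeta'$ be the subgradients in \eqref{inc}, and let $B$ be the off-diagonal
block of $Q$. Replacing $\pi'$ by $\pi$ in the formula for $\zeta'$ causes an error of
at most $C\delta j$. With \eqref{wdot} and \eqref{Qvar} we therefore get
\[
\zeta'-\zeta=\gamma\dot w+Qw+(\alpha B\dot v,\beta B^T\dot u)+R,\qquad
\|R\|\le CM\ell^\nu(\|w\|+\delta)+C\delta j.
\]
Monotonicity of $\pa F$ means $\langle\zeta'-\zeta,w+\dot w\rangle\le0$. By Lemma
\ref{matrix}, with $G$ formed for the parameter $\pi$, it follows that
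\[
\langle G(Q)w,\dot w\rangle\le\|R\|\,\|w+\dot w\|.
\]
Consider the functional
\[
\mathcal V(t):=\langle G(Q(t))w(t),w(t)\rangle+\delta^2.
\]
By Lemma \ref{matrix} it is comparable with $\|w\|^2+\delta^2$, uniformly on
$\mathcal P$. The preceding estimates give
$\dot{\mathcal V}\le C(M\ell^\nu+j)\mathcal V$, and Gronwall's inequality yields
\eqref{pairest}. If $H$ is quadratic and $\pi=\pi'$, then $Q$ is constant and $R=0$, so
$\dot{\mathcal V}\le0$.
\end{proof}

\subsection{Lipschitz continuity of the limit map through the KL property}

Combining Theorems \ref{conv} and \ref{pair} gives the main positive result.

\begin{theorem}\label{main}
Let Assumption \ref{A2} hold, and let $\nabla^2H$ be $\nu$-H\"older on bounded sets,
$\nu\in(0,1]$. Let $\mathcal L$ be a sublevel set of $\Psi$ and let
$\mathcal P\subset\Pi_L$ be compact.
\begin{enumerate}
\item If $\nu=1$, then for all $(z_0,\pi),(z_0',\pi')\in\mathcal L\times\mathcal P$,
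\[
\sup_{t\ge0}\|z(t)-z'(t)\|\le C\big(\|z_0-z_0'\|+\|\pi-\pi'\|\big).
\]
In particular, $Z$ is Lipschitz continuous on $\mathcal L\times\mathcal P$.
\item The same holds if $\Psi$ has \L ojasiewicz exponent $\theta\in(\frac12,1)$ and
$\nu>2-\frac1\theta$.
\item If $\Psi$ has \L ojasiewicz exponent $\theta\in(\frac12,1)$ and
$\nu=2-\frac1\theta$, then $Z$ is H\"older continuous on
$\mathcal L\times\mathcal P$.
\end{enumerate}
\end{theorem}

\begin{proof}
The trajectories stay in the compact set $\mathcal L$ and have uniformly bounded
velocities. Hence Theorem \ref{pair} applies with one bounded set $U$ and one constant
$M$. By Theorem \ref{conv} the lengths are uniformly bounded, which proves the first
assertion.

From \eqref{tail} and H\"older's inequality we obtain, for $T\ge1$,
\[
\int_T^{2T}\ell^\nu\le T^{1-\nu}\Big(\int_T^\infty\ell\Big)^\nu\le CT^{1-\nu(1+a)},
\qquad\text{where}\quad\frac1{1+a}=2-\frac1\theta.
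\]
If $\nu>2-\frac1\theta$, summation over dyadic intervals bounds
$\int_0^\infty\ell^\nu$, and the second assertion follows. In the case of equality we
get $\int_0^t\ell^\nu\le C+C\ln(1+t)$. With $\eta:=\|z_0-z_0'\|+\|\pi-\pi'\|$,
estimates \eqref{pairest} and \eqref{tail} then give, for some $b>0$,
\[
\|Z(z_0,\pi)-Z(z_0',\pi')\|\le C\eta(1+t)^b+C(1+t)^{-a}\qquad\text{for all }t\ge0.
\]
For $0<\eta\le1$ we take $1+t=\eta^{-1/(a+b)}$.
\end{proof}

\begin{remark}
An exponent $\theta\le\frac12$ implies every larger exponent. Under quadratic growth,
any $\nu>0$ is therefore enough for Lipschitz continuity.
\end{remark}

\subsection{The PALM algorithm}

The same method applies to the iteration
\begin{equation}\label{palm}
x^{k+1}=\prox_{\frac1\gamma f}\big(x^k-\tfrac1\gamma\nabla_xH(x^k,y^k)\big),\qquad
y^{k+1}=\prox_{\frac1\gamma g}\big(y^k-\tfrac1\gamma\nabla_yH(x^{k+1},y^k)\big)
\end{equation}
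in the range $\gamma>1$ used in \cite{bst}.

\begin{theorem}\label{discrete}
Let Assumption \ref{A2} hold, let $\nabla^2H$ be Lipschitz on bounded sets, and let
$\gamma>1$. On each sublevel set $\mathcal L$ of $\Psi$, the maps $z^0\mapsto z^k$
defined by \eqref{palm}, and their pointwise limit, are Lipschitz continuous with a
common constant.
\end{theorem}

\begin{proof}
Put $d_k:=\|z^{k+1}-z^k\|$ and $\E_k:=\Psi(z^k)-\Psi_*$. As in \cite{bst}, the descent
lemma gives $\E_k-\E_{k+1}\ge\frac{\gamma-1}{2}d_k^2$, and the optimality conditions
give $\dist(0,\pa\Psi(z^k))\le Cd_{k-1}$. By Lemma \ref{global} and concavity,
$d_k^2\le Cd_{k-1}(\vp(\E_k)-\vp(\E_{k+1}))$, so that
\[
2d_k\le d_{k-1}+C\big(\vp(\E_k)-\vp(\E_{k+1})\big)\qquad(k\ge1).
\]
Hence the iterates stay in $\mathcal L$, and $\sum_kd_k$ is bounded uniformly in
$z^0\in\mathcal L$.

Take a second sequence $z'^k$, and put $w^k=(u^k,v^k):=z^k-z'^k$ and
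$\ell_k:=d_k+d_k'$. Clearly $\|w^{k+1}\|\le C\|w^k\|$. Let $Q_k$ be the mean of
$\nabla^2H$ over $[z'^k,z^k]$, let $A_k$ be its upper left block, and set
$G_k:=\diag(\gamma I-A_k,\gamma I)\succeq(\gamma-1)I$. Monotonicity of $\pa F$ gives,
with $\tilde w:=(u^{k+1},v^k)$,
\[
\big\langle G_k(w^{k+1}-w^k)+Q_k\tilde w,\ w^{k+1}\big\rangle\le C\ell_k\|w^k\|^2.
\]
The right-hand side accounts for replacing by $Q_k$ the mean Hessian that occurs in the
update of $y$. Now
\begin{align*}
\langle Q_k\tilde w,w^{k+1}\rangle
&\ge-\tfrac14\|w^{k+1}-\tilde w\|_{Q_k}^2\ge-\tfrac14\|v^{k+1}-v^k\|^2,\\
2\langle G_k(w^{k+1}-w^k),w^{k+1}\rangle
&\ge\|w^{k+1}\|_{G_k}^2-\|w^k\|_{G_k}^2+\gamma\|v^{k+1}-v^k\|^2.
\end{align*}
Since $\|G_{k+1}-G_k\|\le C\ell_k$, we arrive at
$\|w^{k+1}\|_{G_{k+1}}^2\le(1+C\ell_k)\|w^k\|_{G_k}^2$. The product of these factors is
uniformly bounded.
\end{proof}

\section{Sharpness of the assumptions}\label{sec5}

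\subsection{Recording a transient deviation}

In both counterexamples, nearby trajectories separate in a variable $\xi$ that
ultimately tends to zero. To make the separation visible in the limit, we add
variables that remember it.

Let $x=(s_1,\xi_1,e_1)$ and $y=(s_2,\xi_2,e_2)$ lie in $\R\times\R^k\times\R$, and write
$\xi:=(\xi_1,\xi_2)$. The coupling $H$ will be independent of $e_1,e_2$ and even in
$\xi$. The functions $f$ (for $i=1$) and $g$ (for $i=2$) will have the form
\begin{equation}\label{form}
(s_i,\xi_i,e_i)\mapsto
\begin{cases}
f_i(s_i,\xi_i)&\text{if }0\le s_i\le s_*\text{ and }\|\xi_i\|^2\le e_i\le1,\\
+\infty&\text{otherwise},
\end{cases}
\end{equation}
where $f_i$ is continuous and convex on $[0,s_*]\times\{\|\xi_i\|\le1\}$ and even in
$\xi_i$. Then $\dom\Psi$ is a compact sublevel set of $\Psi$. Given
$s_1^0,s_2^0\in[0,s_*]$ and a vector $\xi^0$, we consider for small $\eta\ge0$ the
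starting point $z_0^\eta\in\dom\Psi$ with blocks
$(s_i^0,\eta\xi_i^0,\eta^2\|\xi_i^0\|^2)$. We put $q_i:=s_i+\dot s_i$.

\begin{lemma}\label{record}
In this setting, let Assumption \ref{A2} hold and let $\pi\in\Pi_c$.
\begin{enumerate}
\item At points of $\dom\Psi$ with $\xi=0$ we have $\dot\xi=0$ and $\dot e_i=0$, and
$(\dot s_1,\dot s_2)$ is given by \eqref{dyn} for the problem in $(s_1,s_2)$ obtained
by setting $\xi=0$. On $\dom\Psi$ we have $\|\dot\xi\|\le C\|\xi\|$, where $C$ depends
only on $\pi$.
\item Suppose that $Z(\cdot,\pi)$ is H\"older continuous on $\dom\Psi$. Then there is
$\vartheta>0$ such that, for small $\eta$, the trajectory starting at $z_0^\eta$
satisfies
\begin{equation}\label{small}
\sup_{t\ge0}\|\xi(t)\|\le\eta^\vartheta.
\end{equation}
Moreover, whenever $0<q_i<s_*$ and $f_i$ is differentiable at
$(q_i,\xi_i+\dot\xi_i)$, the $(s_i,\xi_i)$-part of $\zeta$ equals
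$\nabla f_i(q_i,\xi_i+\dot\xi_i)+O(\|\xi\|^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Minimizing over the last coordinate in the definition of the proximal point gives, on
$\dom\Psi$,
\begin{equation}\label{ratchet}
e_i+\dot e_i=\max\{e_i,\|\xi_i+\dot\xi_i\|^2\},\qquad\text{so that}\qquad
0\le\dot e_i\le\|\xi_i+\dot\xi_i\|^2.
\end{equation}
If $\xi=0$, the symmetry $\xi\mapsto-\xi$ and the uniqueness of the velocity force
$\dot\xi=0$, and then $\dot e_i=0$. Minimizing over the first coordinate gives the
claim on $\dot s_i$. Comparing a point of $\dom\Psi$ with the point obtained from it by
setting $\xi=0$, we get $\|\dot\xi\|\le C\|\xi\|$ from \eqref{lipfield}.

For $\eta=0$ we thus have $e_i\equiv0$. For $\eta>0$ the trajectory stays in $\dom\Psi$
by Theorem \ref{conv}, and $e_i$ is nondecreasing. Hence
$\|\xi_i(t)\|^2\le e_i(t)\le e_i(+\infty)$. If $Z$ is H\"older, then $e_i(+\infty)$ is
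bounded by a positive power of $\eta$, which gives \eqref{small} and also
$e_i+\dot e_i<1$. At the times described in the statement, the $i$-th block of $\zeta$
therefore equals $(\nabla f_i,0)+m\,(0,2(\xi_i+\dot\xi_i),-1)$ for some $m\ge0$. The last
component of \eqref{inc} shows that $m=\gamma\dot e_i$, which is $O(\|\xi\|^2)$ by
\eqref{ratchet}.
\end{proof}

\subsection{The threshold for the stepsize}

We use the variables $s_i$ as clocks that rotate the Hessians of $f$ and $g$. Producing
instability by rotating a coefficient matrix is a classical device \cite{my}, and the
final step of both proofs below is Chetaev's method \cite{kha}.

\begin{theorem}\label{window}
Let $\sigma<\gamma<\gamma_*$. There is a problem on $\R^4\times\R^4$ that satisfies
Assumptions \ref{A1} and \ref{A2}, with a quadratic coupling and \L ojasiewicz exponent
$\frac34$, for which $Z(\cdot,\pi)$ is not H\"older continuous of any order on the
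sublevel set $\dom\Psi$.
\end{theorem}

\begin{proof}
We take $k=2$, identify $\R^2$ with $\mathbb C$, and set
$H:=\frac12|\xi_1-\xi_2|^2$.

\textbf{(i) An unstable linear system.} Let $R_t$ denote multiplication by
$e^{\mathrm i\omega t}$. We look for $\omega>0$ and symmetric positive definite real
$2\times2$ matrices $W_1,W_2$ such that
\begin{equation}\label{lin}
\begin{aligned}
\gamma\dot\xi_1+\xi_1-\xi_2-\alpha\dot\xi_2+R_tW_1R_{-t}(\xi_1+\dot\xi_1)&=0,\\
\gamma\dot\xi_2+\xi_2-\xi_1-\beta\dot\xi_1+R_tW_2R_{-t}(\xi_2+\dot\xi_2)&=0
\end{aligned}
\end{equation}
has a solution $e^{\Lambda t}\xi^0$ with $\xi^0=(1,\rho)$, $\Lambda=\ve+\mathrm i\omega$
and $\ve>0$. This amounts to $W_ip_i=b_i$, where
\[
\begin{aligned}
p_1&=1+\Lambda,& b_1&=(1+\alpha\Lambda)\rho-(1+\gamma\Lambda),\\
p_2&=(1+\Lambda)\rho,& b_2&=(1+\beta\Lambda)-(1+\gamma\Lambda)\rho.
\end{aligned}
\]
It suffices to achieve $\langle b_i,p_i\rangle=\operatorname{Re}(b_i\overline{p_i})>0$,
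because then we can take
\[
W_i=\frac{b_ib_i^T}{\langle b_i,p_i\rangle}+I-\frac{p_ip_i^T}{|p_i|^2}.
\]
First let $\ve=0$ and $\rho=(1+r\omega^2)(1+\mathrm i\kappa\omega)$ with $r\in\R$. As
$\omega\to0$,
\begin{align*}
\langle b_1,p_1\rangle&=(r+\alpha+\kappa\mu-\gamma)\,\omega^2+O(\omega^4),\\
\langle b_2,p_2\rangle&=(-r+\beta-\kappa\lambda-\kappa^2-\gamma)\,\omega^2+O(\omega^4).
\end{align*}
Since $\mu-\lambda=2\kappa$, the two coefficients add up to
$2\sigma+\kappa^2-2\gamma=2(\gamma_*-\gamma)>0$. We choose $r$ so that both are
positive, then $\omega>0$ small, and finally $\ve>0$ small.

\textbf{(ii) The functions $f$ and $g$.} Let $s_*=1$, and let $\mathsf p$ be the proximal
map of $s\mapsto s^4/\gamma$ restricted to $[0,1]$. Let $\bar s$ solve
$\dot{\bar s}=\mathsf p(\bar s)-\bar s$ with $\bar s(0)=1$, and put
$\bar q:=\mathsf p(\bar s)\in(0,1)$. Then $\bar s=\bar q+4\bar q^3/\gamma$, and so
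$(\gamma+12\bar q^2)\dot{\bar q}=-4\bar q^3$. Consequently
\[
T(\bar q(t))=t,\qquad\text{where}\quad
T(s):=\int_s^{\bar q(0)}\frac{\gamma+12u^2}{4u^3}\,\md u,
\]
and $\bar q(t)\ge c(1+t)^{-1/2}$. Put $W_i(s):=R_{T(s)}W_iR_{-T(s)}$. On $(0,1]$ we have
$W_i'(s)=O(s^{-3})$ and $W_i''(s)=O(s^{-6})$. For a large constant
$K\ge\max_i\|W_i\|$, and for $0<s\le1$ and $|u|\le1$, define
\[
f_i(s,u):=\max\Big\{s^4+\tfrac12\langle W_i(s)u,u\rangle,\ \tfrac12s^4+K|u|\Big\},
\qquad f_i(0,u):=K|u|.
\]
We have $\frac12s^4+K|u|\le f_i\le s^4+K|u|$, so $f_i$ is continuous.

Where the first expression is active, $K|u|\le\frac12s^4+\frac K2|u|$, that is,
$|u|\le s^4/K$. At such points its Hessian is
\[
\begin{pmatrix}12s^2+O(s^2/K^2)&O(s/K)\\O(s/K)&W_i(s)\end{pmatrix},
\]
which is positive definite if $K$ is large. Hence $f_i$ is locally convex, and therefore
convex, for $s>0$. By continuity it is convex on its whole domain. On the set
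$|u|<s^4/(2K)$ it coincides with the first expression.

Define $f,g$ by \eqref{form}. Then $\Psi_*=0$, the set $\Sol$ consists of the points of
$\dom\Psi$ with $s_1=s_2=0$ and $\xi=0$, and $\Psi\ge c\dist(\cdot,\Sol)^4$. By Remark
\ref{growth}, Assumption \ref{A2} holds with exponent $\frac34$.

\textbf{(iii) Failure of H\"older continuity.} Suppose that $Z(\cdot,\pi)$ is H\"older,
and start at $z_0^\eta$ with $s_i^0=1$ and $\xi^0$ from (i). By Lemma \ref{record} and
\eqref{lipfield}, $\dot s_i=\mathsf p(s_i)-s_i+O(\eta^\vartheta)$. The function
$s\mapsto\mathsf p(s)-s$ is nonincreasing, so $|s_i-\bar s|\le Ct\eta^\vartheta$ and
$|q_i-\bar q|\le C(1+t)\eta^\vartheta$.

Let $t_\eta:=(\ln\eta)^2$. Uniformly on $[0,t_\eta]$, as $\eta\to0$, we obtain
\[
0<q_i<1,\qquad |\xi_i+\dot\xi_i|<q_i^4/(2K),\qquad T(q_i)=t+o(1).
\]
By Lemma \ref{record}, $\xi$ solves \eqref{lin} on this interval up to an error
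$o(1)\|\xi\|$. In the variable $w:=e^{-\mathrm i\omega t}\xi\in\R^4$, the system
\eqref{lin} has constant coefficients. The matrix in front of $\dot w$ is invertible,
because its symmetric part is at least $(\gamma-\sigma)I$. Thus
\[
\dot w=\mathcal Aw+o(1)\|w\|,\qquad w(0)=\eta\xi^0,
\]
with a real matrix $\mathcal A$ that satisfies $\mathcal A\xi^0=\ve\xi^0$ by (i).

Choose $\ve'\in(0,\ve)$ such that $2\ve'$ is not a sum of two eigenvalues of
$\mathcal A$, equal or distinct. The equation
$(\mathcal A-\ve'I)^TV+V(\mathcal A-\ve'I)=I$ then has a symmetric solution, and
$2(\ve-\ve')\langle V\xi^0,\xi^0\rangle=\|\xi^0\|^2>0$. For small $\eta$,
\[
\frac{\md}{\md t}\langle Vw,w\rangle
=2\ve'\langle Vw,w\rangle+(1+o(1))\|w\|^2\ge2\ve'\langle Vw,w\rangle
\qquad\text{on }[0,t_\eta].
\]
Hence $\|\xi(t_\eta)\|\ge c\,\eta\exp(\ve'(\ln\eta)^2)\to+\infty$, which contradicts
\eqref{small}.
\end{proof}

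\subsection{The threshold for the smoothness}

The second example exploits the fact that the two lines of \eqref{dyn} evaluate
$\nabla H$ at different points. The first row of one positive semidefinite matrix and
the second row of another can form a matrix with a negative eigenvalue.

\begin{theorem}\label{rough}
Let $\pi\in\Pi_c$ with $(\lambda,\mu)\ne(1,1)$, let $\theta\in(\frac12,1)$, and let
$0<\nu<2-\frac1\theta$. There is a problem on $\R^3\times\R^3$ that satisfies
Assumptions \ref{A1} and \ref{A2}, with \L ojasiewicz exponent $\theta$ and with
$\nabla^2H$ globally $\nu$-H\"older, for which $Z(\cdot,\pi)$ is not H\"older continuous
of any order on the sublevel set $\dom\Psi$.
\end{theorem}

\begin{proof}
Let $a$ be as in \eqref{tail}. The hypotheses give $b:=\nu(1+a)<1$ and $\sigma>0$.

\textbf{(i) The problem.} Take $k=1$. Let $\psi\in C^2(\R)$ vanish on $(-\infty,0]$ and
satisfy $\psi''(r)=\frac1{10}\min\{r,1\}^\nu$ for $r>0$. Set
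\[
H:=\sum_\pm\psi\big(s_1-s_2\pm(\xi_1-2\xi_2)\big)
+\sum_\pm\psi\big(s_2-s_1\pm(\xi_2-2\xi_1)\big).
\]
This function is convex and even in $\xi$, and its Hessian is $\nu$-H\"older. Both
diagonal blocks of the Hessian are at most $\frac1{10}\diag(4,10,0)\preceq I$.

For large $\tau$ put $\bar s_1(\tau):=\tau^{-a}$ and
$\bar s_2(\tau):=(\tau+\kappa)^{-a}$, and let
\[
\bar q_i:=\bar s_i+\dot{\bar s}_i,\qquad
\bar d_1:=\bar s_1-\bar s_2-\alpha\dot{\bar s}_2,\qquad
\bar d_2:=\bar s_2-\bar s_1-\beta\dot{\bar s}_1.
\]
Since $\alpha+\kappa=\beta-\kappa=\sigma$, we have $\bar d_i\sim a\sigma\tau^{-a-1}$ for
both $i$. Define $\phi_i$ on a small interval $[0,s_*]$ by $\phi_i(0)=0$ and
\begin{equation}\label{clock}
\phi_i'(\bar q_i(\tau))=-\gamma\dot{\bar s}_i(\tau)-2\psi'(\bar d_i(\tau)).
\end{equation}
Here $\bar q_i\sim\tau^{-a}$, and the right-hand side is asymptotic to
$\gamma a\tau^{-a-1}$. Every term is a power of $\tau$ times a function analytic in
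$1/\tau$, so these relations may be differentiated. For small $s_*$ it follows that
$\phi_i$ is well defined and convex, with
\[
\phi_i''(\bar q_i(\tau))\sim\frac{\gamma(a+1)}{\tau},\qquad
\phi_i(s)\ge cs^{2+1/a}=cs^{1/(1-\theta)}.
\]
Define $f,g$ by \eqref{form} with $f_i(s_i,\xi_i):=\phi_i(s_i)$. Then $\Psi_*=0$. On
$\dom\Psi$, both $|\xi_1-2\xi_2|$ and $|\xi_2-2\xi_1|$ are at most
$|s_1-s_2|+CH^{1/(2+\nu)}$. Since $\nu<1/a$, we get
$s_1+s_2+\|\xi\|\le C\Psi^{1-\theta}$. By Remark \ref{growth}, Assumption \ref{A2} holds
with exponent $\theta$.

Let $t_0$ be large and $\tau=t_0+t$. By \eqref{clock} and Lemma \ref{record}, the curve
with $s_i=\bar s_i(\tau)$, $\xi=0$ and arbitrary constants $e_i\in[0,1]$ is a trajectory.

\textbf{(ii) Failure of H\"older continuity.} Suppose that $Z(\cdot,\pi)$ is H\"older,
and start at $z_0^\eta$ with $s_i^0=\bar s_i(t_0)$ and $\xi^0=(1,1)$. Put
\[
\Delta_i:=s_i-\bar s_i(\tau),\qquad V:=\xi_1\xi_2-\|\Delta\|^2,\qquad
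h:=\psi''(a\sigma\tau^{-a-1})=c\tau^{-b},
\]
and let $t_\eta:=|\ln\eta|^{2/(1-b)}$. We have $V(0)=\eta^2$. We work on the largest
initial subinterval of $[0,t_\eta]$ on which $V>0$. There $\|\Delta\|\le\|\xi\|$.
Comparison with the trajectories from (i) by means of \eqref{lipfield} gives
$\|\dot\Delta\|+\|\dot\xi\|=O(\|\xi\|)$. In this proof the constants in $O(\cdot)$ depend
only on $\pi$.

By \eqref{small}, $\|\xi\|=o(\tau^{-a-1})$ uniformly on $[0,t_\eta]$ as $\eta\to0$. In
the $i$-th block of \eqref{inc}, the two terms of the $i$-th sum in $H$ have arguments
$\bar d_i+O(\|\xi\|)$. The other two terms have negative arguments and do not
contribute. Given $\ve\in(0,1)$, we choose first $t_0$ large and then $\eta$ small, so
that the following hold:
\begin{itemize}
\item $|\psi''-h|\le\ve h$ between $\bar d_i$ and the two arguments just mentioned;
\item $0<q_i<s_*$, and $0\le\phi_i''\le\ve h$ between $\bar q_i$ and $q_i$ (this uses
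$b<1$);
\item $h\le\ve$ and $\|\xi\|^2\le\ve h$.
\end{itemize}
Subtract \eqref{clock} from \eqref{inc}, and apply Lemma \ref{record} and the mean value
theorem. The first block becomes
\begin{align*}
\gamma\dot\xi_1&=-2h\,(\xi_1-2\xi_2-2\alpha\dot\xi_2)+O(\ve h\|\xi\|),\\
\gamma\dot\Delta_1&=-2h\,(\Delta_1-\Delta_2-\alpha\dot\Delta_2)+O(\ve h\|\xi\|).
\end{align*}
The second block is the same with the indices exchanged and $\beta$ in place of
$\alpha$. In particular $\|\dot\Delta\|+\|\dot\xi\|=O(h\|\xi\|)$, so the velocities on the
right-hand sides can be absorbed into the error terms. Therefore
\[
\gamma\dot V=4h\,(\|\xi\|^2-\xi_1\xi_2)+4h\,(\Delta_1-\Delta_2)^2+O(\ve h\|\xi\|^2)
\ge h\|\xi\|^2\ge hV,
\]
provided that $\ve$ is small. Thus $V$ remains positive on all of $[0,t_\eta]$, and
\[
\|\xi(t_\eta)\|^2\ge V(t_\eta)\ge\eta^2\exp\Big(\frac1\gamma\int_0^{t_\eta}h\Big)
\ge\eta^2\exp\big(c(\ln\eta)^2\big)\to+\infty\qquad(\eta\to0).
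\]
This contradicts \eqref{small}.
\end{proof}

\begin{remark}
Letting $\theta\to1$ shows that every order $\nu<1$ occurs in Theorem \ref{rough}, and
$\gamma$ may be arbitrarily large. Hence $\lambda=\mu=1$ is the only choice for which a
small stepsize ensures a H\"older limit map under Assumptions \ref{A1} and \ref{A2}
alone.
\end{remark}

\section{Selection of vertices}\label{sec6}

It remains to consider $\sqrt{\alpha\beta}<\gamma\le\sigma$, a range that is nonempty
exactly when $\lambda\ne\mu$. We call a proper convex lower semicontinuous function
\emph{piecewise linear-quadratic} if the graph of its subdifferential is a finite union
of convex polyhedra. This agrees with the usual definition by
\cite[Proposition 12.30]{rw}. Examples are the $1$-norm, the Huber function and the
indicator function of a polyhedron.

\begin{theorem}\label{vertex}
Let $n=m$ and $H(x,y)=\frac12\|x-y\|^2$, let $f,g$ be piecewise linear-quadratic, and
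let $\sqrt{\alpha\beta}<\gamma\le\sigma$. For Lebesgue almost every $z_0\in\R^{2n}$, the
trajectory either has no limit or converges to a vertex of the polyhedron $\Sol$.
\end{theorem}

\begin{proof}
We may assume $\Sol\ne\emptyset$. By strict convexity of the squared norm, $x-y$ takes a
constant value $b$ on $\Sol$, and
\[
\Sol=\{(x,y):\ x-y=b,\ -b\in\pa f(x),\ b\in\pa g(y)\}.
\]
This convex set is a finite union of polyhedra, and hence a polyhedron. For each of its
finitely many faces of positive dimension, including $\Sol$ itself if applicable, fix
a nonzero direction parallel to the face. It has the form $(e,e)$.

Suppose that $z(t)\to\bar z=(\bar x,\bar y)$ and that $\bar z$ is not a vertex. Then
$\bar z$ lies in the relative interior of one of these faces, so
$-b\in\pa f(\bar x\pm\ve e)$ for the corresponding $e$ and some $\ve>0$. The point
$(x+\dot x,\zeta_1)$ of the graph of $\pa f$ tends to $(\bar x,-b)$. For large $t$ the two
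points lie in a common polyhedron of the graph, so the segment joining them lies in the
graph. Monotonicity gives
\[
\big\langle\zeta_1+b,\ r(x+\dot x-\bar x)\mp\ve e\big\rangle\ge0
\qquad\text{for }0<r\le1.
\]
Letting $r\to0$, we find $\langle\zeta_1+b,e\rangle=0$. In the same way,
$\langle\zeta_2-b,e\rangle=0$ for large $t$.

With $j:=\langle x-y-b,e\rangle$, these two identities read
\[
\gamma\langle\dot x,e\rangle-\alpha\langle\dot y,e\rangle=-j,\qquad
\gamma\langle\dot y,e\rangle-\beta\langle\dot x,e\rangle=j,
\]
and they imply
\[
\frac{\md j}{\md t}=\frac{2(\sigma-\gamma)}{\gamma^2-\alpha\beta}\,j.
\]
The coefficient is nonnegative and $j(t)\to0$, so $j(t)=0$ for all large $t$. Thus, at
some integer time, the trajectory lies in one of finitely many fixed hyperplanes. The
maps $z_0\mapsto z(t)$ are bi-Lipschitz, so the starting points with this property form
a null set.
\end{proof}

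The theorem does not assert convergence, which can fail: for $f=g=0$ the same
computation shows that no trajectory with $x(0)\ne y(0)$ converges. In the following
example convergence does hold near the inner points of the solution set.

\begin{example}
The first experiment of \cite{bk} concerns $\Psi(x,y)=|x|+|y|+(1-x-y)^2$ with $\mu=1$.
Here $L_x=L_y=2$, and $\Sol$ is the segment from $(0,\frac12)$ to $(\frac12,0)$. With
$r:=x+y-\frac12$ we have
\[
\tfrac12\Psi=\max\{-x,0\}+\max\{-y,0\}+\tfrac12r^2+\tfrac38.
\]
As long as $x+\dot x\ge0$ and $y+\dot y\ge0$, the system \eqref{dyn} reads
\[
\gamma\dot x+r=m_1,\qquad\gamma\dot y+r+\beta\dot x=m_2,
\]
where $m_1,m_2\in[0,1]$ and $m_1(x+\dot x)=m_2(y+\dot y)=0$. Let
$\gamma<\sigma=\beta/2$, so that $k:=\gamma^2+\beta-2\gamma\in(0,1)$. Start near an inner
point of $\Sol$, with $r(0)\ne0$. Initially $m_1=m_2=0$, and
\[
\dot x=-\frac r\gamma,\qquad\dot y=\frac{\beta-\gamma}{\gamma^2}\,r,\qquad
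\dot r=\frac{\beta-2\gamma}{\gamma^2}\,r.
\]

Suppose $r(0)>0$. Then $y+\dot y$ increases, while $x+\dot x$ reaches $0$ at a time $t_1$
with $0<x(t_1)<1$. Continue with $\dot x=-x$ and $m_2=0$. Then $m_1=r-\gamma x$ solves
$\gamma\dot m_1=-m_1+kx$ with $m_1(t_1)=0$, so it stays in $[0,1]$ and tends to $0$.
Furthermore,
\[
y+\dot y=\tfrac12+m_1+\dot m_1=\tfrac12+\tfrac k\gamma\,x(t_1)\,e^{-(t-t_1)/\gamma}>0.
\]
This continuation is therefore the trajectory, and its limit is $(0,\frac12)$.

Suppose $r(0)<0$. Then $y+\dot y$ reaches $0$ first, and we continue with $\dot y=-y$ and
$m_1=0$. Now $m_2=-\gamma y-\frac{\beta-\gamma}{\gamma}r$ solves
$\gamma\dot m_2=-m_2+ky$, stays in $[0,1]$ and tends to $0$. Hence $r<0$ and $\dot x>0$
persist, and the limit is $(\frac12,0)$.

Thus $Z$ jumps from one end point of $\Sol$ to the other when the starting point crosses
$\Sol$. The same computation applies to the solutions with $m_1=m_2=0$ that leave
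$(\frac12,0)$ with $r>0$, or $(0,\frac12)$ with $r<0$, at $t=-\infty$. It gives two
heteroclinic orbits, which join the end points in opposite directions.

The oscillations between the end points reported in \cite{bk} occur, in our notation,
for $(\gamma,\lambda)=(0.25,0.2)$ and $(0.45,0.05)$. Both pairs satisfy $\gamma<\sigma$.
This suggests that the computed curves follow the heteroclinic loop and are restarted
at its end points by numerical errors; we offer this only as an interpretation of those
plots.
\end{example}

\end{document}
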